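\documentclass[onecolumn,conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\enc}{u_{\mathrm{enc}}}
\newcommand{\dec}{u_{\mathrm{dec}}}
\newcommand{\lam}{\lambda_{\mathrm{dec}}}
\newcommand{\loss}{\mathcal{L}_{\mathcal{F}}(\hat f)}
\newcommand{\lenc}{\mathcal{L}_{\mathrm{enc}}}
\newcommand{\letcc}{\texttt{LeTCC}}
\newcommand{\bacc}{\texttt{BACC}}
\newcommand{\sob}{\mathcal{H}^2(\Omega)}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{General Coded Computing with Probabilistic Stragglers: An Elementary Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
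General coded computing estimates a function at $K$ inputs from the answers of $N$ servers, some of which fail to respond. For servers that fail independently with probability $p$, Moradi and Maddah-Ali proved high-probability bounds on the mean squared error of two schemes. The bound is $\mathcal{O}(\log_{1/p}^3(N)N^{-3})$ plus an encoder term for Learning Theoretic Coded Computing (\letcc) with smoothing parameter at most $N^{-4}$, and $\mathcal{O}(\log_{1/p}^4(N)N^{-2})$ for Berrut Approximate Coded Computing (\bacc). Both assume a function with two bounded derivatives and mapping points with bounded mesh ratio. We give a short, self-contained proof of these bounds, with two misprints corrected. It rests on one observation: the error of either decoder at a point is controlled by the two nearest responding servers on one side of that point. First-year calculus and a union bound then replace the results on smoothing splines, rational interpolation and longest runs used in the original argument. The same proof covers Chebyshev points, and it removes the logarithmic factors when $K$ and the confidence level are fixed.
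\end{abstract}

\section{Introduction}\label{sec:intro}

Coded computing protects a distributed computation against \emph{stragglers}, the servers whose answers arrive too late, by giving every server a mixture of the inputs. The classical constructions recover the answer exactly once enough servers have replied. They apply to structured tasks such as matrix products~\cite{yu2017} and polynomials~\cite{yu2019}.

\emph{General coded computing} gives up exactness in order to treat functions without such structure. Berrut Approximate Coded Computing (\bacc)~\cite{bacc} decodes by rational interpolation, and Learning Theoretic Coded Computing (\letcc)~\cite{letcc} decodes with a smoothing spline. The first error bounds for these schemes depend on the total number of stragglers, and give no convergence when a constant fraction of the $N$ servers straggle.

Moradi and Maddah-Ali~\cite{source} showed that both schemes nevertheless converge when servers straggle independently with probability $p$. Their insight is that the error is governed by runs of consecutive stragglers. Their proof bounds the decoding error on the whole interval, and draws on four outside results: a Sobolev interpolation inequality, Ragozin's estimates for smoothing splines~\cite{ragozin}, the error theorem of Floater and Hormann~\cite{fh}, and the asymptotic mean and variance of the longest head run~\cite{gsw}. The later treatment~\cite{gcc} obtains the same rate for the expected error of the spline scheme, again through the longest run. Its adversarial sequel~\cite{gccadv} also relies on imported spline estimates. It is natural to ask how much of this machinery the result needs.

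In this paper, we prove both main theorems of~\cite{source} without any of these four results. We fix one evaluation point, move from it toward the side with more servers, and stop at the second server that has responded. The two responses found in this way control the error of either decoder, and a union bound shows that they are nearby. The bounds of~\cite{source} follow under the original hypotheses: two bounded derivatives, a bounded mesh ratio and, for \letcc, a smoothing parameter at most $N^{-4}$. Two misprints in~\cite{source} are corrected in Remark~\ref{rem:misprints}. Since only $K$ points are evaluated, the proof also replaces $\log N$ by $\log\min\{2K,N\}$.

The individual steps have precedents. Comparing a regularized fit with the target function, and then passing from sampled values to other points, is the sampling-inequality method of Wendland and Rieger~\cite{wr}. Our estimate for \bacc{} is a one-sided, pointwise form of the pairing argument of Berrut~\cite{berrut} and of Floater and Hormann~\cite{fh}. The union bound over blocks is the easy half of the classical estimate for long runs~\cite{er}, and the split into encoder and decoder errors is from~\cite{letcc}. The contribution here is the reduction to two points on one side. It serves both decoders, needs no separate treatment of the boundary, and makes each step short enough to prove in full.

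Sections~\ref{sec:prelim} and~\ref{sec:problem} describe the schemes and the straggler model. Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} reduces them to three lemmas, and Appendix~\ref{app:proofs} contains the complete proofs.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$ and $\Omega=(-1,1)$. The $L^2$ norm and the supremum norm on $\Omega$ are $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$. The Sobolev space $\sob$ consists of the continuously differentiable functions $u$ on $[-1,1]$ such that $u'$ is absolutely continuous and $\norm{u''}_2<\infty$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Coded Computing with Stragglers}

A master node wants the values $f(x_1),\dots,f(x_K)$. As in the theorems of~\cite{source}, we take $f:\mathbb{R}\to\mathbb{R}$. Fix \emph{encoder mapping points} $\alpha_1<\dots<\alpha_K$ in $\Omega$ and \emph{decoder mapping points} $\beta_1<\dots<\beta_N$ in $[-1,1]$. A scheme has three stages.
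\begin{enumerate}
\item \textbf{Encoding:} The master chooses a function $\enc$ with $\enc(\alpha_k)\approx x_k$ and sends $\enc(\beta_n)$ to server $n$.
\item \textbf{Computing:} Server $n$ evaluates $g(\beta_n)$, where $g:=f\circ\enc$. Only the servers in a set $\mathcal{F}\subseteq[N]$ respond. We call their mapping points \emph{survivors} and list them as $t_1<\dots<t_M$.
\item \textbf{Decoding:} The master fits a function $\dec$ to the pairs $(t_i,g(t_i))$ and outputs $\hat f(x_k):=\dec(\alpha_k)$. If $M<2$, the output may be arbitrary.
\end{enumerate}
Throughout, $h:=\dec-g$ denotes the decoding error.

\subsection{The Two Frameworks for General Functions}

The \bacc{} decoder is Berrut's interpolant of the received values~\cite[eq.~(21) of the arXiv version]{bacc}:
\begin{equation}\label{eq:berrut}
\dec(z)=\sum_{i=1}^M\frac{(-1)^i g(t_i)}{t_i-z}\Bigg/\sum_{i=1}^M\frac{(-1)^i}{t_i-z},
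\qquad \dec(t_i)=g(t_i).
\end{equation}
The encoder is the same interpolant for the pairs $(\alpha_k,x_k)$. It is a rational function without real poles~\cite{berrut}, and $\enc(\alpha_k)=x_k$.

The \letcc{} decoder with smoothing parameter $\lam>0$ is
\begin{equation}\label{eq:spline}
\dec=\operatorname*{argmin}_{u\in\sob}\ \frac1M\sum_{i=1}^M\bigl(u(t_i)-g(t_i)\bigr)^2+\lam\norm{u''}_2^2 .
\end{equation}
For $\lam=0$ it is, as usual, the natural spline: the interpolant in $\sob$ with the smallest $\norm{u''}_2$. The encoder is a spline of the same kind fitted to the pairs $(\alpha_k,x_k)$. We use only that $\enc\in\sob$.

\section{Problem Formulation}\label{sec:problem}

Each server straggles with probability $p=1-q\in(0,1)$, independently of the others. Given $\delta\in(0,1)$, we seek a bound, valid with probability at least $1-\delta$, on the average approximation error
\[
\loss:=\frac1K\sum_{k=1}^K\bigl(\dec(\alpha_k)-f(x_k)\bigr)^2 .
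\]

\section{Main Results}\label{sec:main}

With $\beta_0:=-1$ and $\beta_{N+1}:=1$, let
\[
\Delta_{\max}:=\max_{0\le n\le N}(\beta_{n+1}-\beta_n),\qquad
\Delta_{\min}:=\min_{1\le n<N}(\beta_{n+1}-\beta_n).
\]
The straggler model enters the bounds only through the positive integer
\begin{equation}\label{eq:r}
r:=\left\lceil\log_{1/p}\frac{\min\{2K,N\}}{\delta}\right\rceil .
\end{equation}

\begin{theorem}\label{th:letcc}
In the \letcc{} scheme, let $\enc\in\sob$ and $0\le\lam\le N^{-4}$, and let $f$ be $\nu$-Lipschitz with $|f''|\le\eta$. If $\Delta_{\max}/\Delta_{\min}\le B$ and $N\ge4r$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:th1}
\loss\le 2312\,\frac{(Br)^3}{N^3}\,\norm{g''}_2^2+\lenc,
\end{equation}
where
\begin{equation}\label{eq:lenc}
\lenc:=\frac2K\sum_{k=1}^K\bigl(f(\enc(\alpha_k))-f(x_k)\bigr)^2\le\frac{2\nu^2}{K}\sum_{k=1}^K\bigl(\enc(\alpha_k)-x_k\bigr)^2 .
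\end{equation}
\end{theorem}

\begin{theorem}\label{th:bacc}
In the \bacc{} scheme, let $f$ be twice differentiable on the range of the encoder. If $\Delta_{\max}/\Delta_{\min}\le B$ and $N\ge4r$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:th2}
\loss\le144\,\frac{(Br)^4}{N^2}\,\bigl(\norm{g'}_\infty+\norm{g''}_\infty\bigr)^2 .
\end{equation}
\end{theorem}

Part (i) of the next corollary is Theorems~1 and~2 of~\cite{source}. Part (ii) sharpens Corollary~1 of that paper.

\begin{corollary}\label{cor:rate}
Keep the hypotheses of Theorems~\ref{th:letcc} and~\ref{th:bacc} other than $N\ge 4r$.

(i) There is $n_0=n_0(p,\delta)$ such that, for $N>n_0$ and every $K$, with probability at least $1-\delta$,
\begin{align*}
\loss&\le C_l\,\frac{\bigl(\log_{1/p}(qN)+\sqrt{1/\delta}\bigr)^3}{N^3}\,\norm{g''}_2^2+\lenc &&\text{for \letcc},\\
\loss&\le C_b\,B\,\frac{\bigl(\log_{1/p}(qN)+\sqrt{1/\delta}\bigr)^4}{N^2}\,\bigl(\norm{g'}_\infty+\norm{g''}_\infty\bigr)^2 &&\text{for \bacc},
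\end{align*}
where $C_l$ and $C_b$ depend only on $B$. One may take $C_l=C_b=1$ if $n_0$ is also allowed to depend on $B$ and $K$.

(ii) Fix $p,\delta,B,K,f$ and the encoder, and suppose the norms above are finite. With probability at least $1-\delta$, the error is at most $\lenc+\mathcal{O}(N^{-3})$ for \letcc{} and $\mathcal{O}(N^{-2})$ for \bacc. The term $\lenc$ vanishes for an interpolating encoder, such as the natural spline.
\end{corollary}

\begin{remark}\label{rem:misprints}
We correct two misprints in~\cite{source}.

First, the \bacc{} decoder is displayed there with signs given by the server indices, which can create poles. The signs must alternate along the survivors, as in \eqref{eq:berrut}. This is the definition in~\cite{bacc}, and it is the one that the proof in~\cite{source} uses when it invokes~\cite{fh}.

Second, the encoder term of~\cite[Theorem~1]{source} is printed as $\nu^2\lenc$, whereas the appendix of that paper derives the right-hand side of \eqref{eq:lenc}. Our bound implies the derived form for every $\nu$, and the printed form for $\nu\ge1$. The printed form cannot hold for all $\nu$. For $f(x)=\nu x$ and a fixed encoder with $\lenc>0$, estimate \eqref{eq:point1} below shows that $\loss\to\lenc/2$ in probability, and this limit exceeds $\nu^2\lenc$ when $2\nu^2<1$.
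\end{remark}

The mesh ratio of Chebyshev points grows with $N$, so the theorems do not give these rates for them directly. Their proof does, and it yields~\cite[Corollary~2]{source} with the condition $\lam\le N^{-6}$ relaxed to $\lam\le N^{-4}$.

\begin{corollary}\label{cor:cheb}
Let $\beta_n=-\cos\frac{(n-1)\pi}{N-1}$ for $n\in[N]$, and let the points $\alpha_k\in\Omega$ be arbitrary. Then Theorems~\ref{th:letcc} and~\ref{th:bacc} and Corollary~\ref{cor:rate} hold with $B=2$ and without the hypothesis on $\Delta_{\max}/\Delta_{\min}$.
\end{corollary}

\section{Proof Sketch}\label{sec:sketch}

Let $z\in\Omega$, and choose one of its two sides, $[z,1]$ or $[-1,z]$. If $a$ and $b$ are the nearest and second nearest survivors on that side, we call $(a,b)$ an \emph{anchor pair} for $z$ and put
\[
\ell:=|b-z|,\qquad \rho:=\frac{|b-z|}{|b-a|}\ge1 .
\]
The first two lemmas are deterministic. They bound $h(z)$ in terms of $\ell$ and $\rho$, wherever the other survivors lie.

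{\bf (I) The error of \letcc:} The function $g$ is itself a candidate in \eqref{eq:spline}. This forces $h$ to be small at $a$ and $b$, and bounds $\norm{h''}_2$. Linear extrapolation from $a$ and $b$ to $z$ gives the following.

\begin{lemma}\label{lem:spline}
If $g\in\sob$ and $z$ has an anchor pair, the \letcc{} decoder satisfies
$|h(z)|\le2\bigl(\rho\sqrt{N\lam}+\ell^{3/2}\bigr)\norm{g''}_2$.
\end{lemma}

{\bf (II) The error of \bacc:} Here $h(z)$ is a quotient of two alternating sums. The numerator is bounded because its terms nearly cancel in pairs. The denominator is, in absolute value, at least the contribution of $a$ and $b$ alone.

\begin{lemma}\label{lem:berrut}
If $g$ is twice differentiable and $z$ has an anchor pair, the \bacc{} decoder satisfies
$|h(z)|\le\rho\,\ell\,\bigl(\norm{g'}_\infty+\norm{g''}_\infty\bigr)$.
\end{lemma}

{\bf (III) Finding anchor pairs:} A block of $r$ consecutive servers fails entirely with probability $p^r$, and two blocks next to each $\alpha_k$ are enough.

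\begin{lemma}\label{lem:blocks}
If $\Delta_{\max}/\Delta_{\min}\le B$ and $N\ge4r$, then with probability at least $1-\delta$ every $\alpha_k$ has an anchor pair with
\begin{equation}\label{eq:anchors}
\rho\le2Br,\qquad \ell\le 6Br/N .
\end{equation}
\end{lemma}

Substituting \eqref{eq:anchors} into Lemmas~\ref{lem:spline} and~\ref{lem:berrut} gives the two theorems.

\begin{remark}
The argument in~\cite{source} also bounds $\norm{h}_\infty$, and so does this one. With $N$ in place of $\min\{2K,N\}$ in \eqref{eq:r}, the union bound covers every block of $r$ consecutive servers. Then \eqref{eq:anchors} holds for all $z\in\Omega$ simultaneously.
\end{remark}

\appendices
\section{Formal Proofs}\label{app:proofs}

Both decoders commute with the reflection $z\mapsto-z$. In Lemmas~\ref{lem:spline} and~\ref{lem:berrut} we may therefore assume $z\le a<b$.

\subsection{Proof of Theorem~\ref{th:letcc}}

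\begin{proof}[Proof of Lemma~\ref{lem:spline}]
Comparing $\dec$ with the candidate $u=g$ in \eqref{eq:spline} gives
$\frac1M\sum_i h(t_i)^2+\lam\norm{\dec''}_2^2\le\lam\norm{g''}_2^2$.
Since $M\le N$,
\begin{equation}\label{eq:compare}
|h(a)|,\,|h(b)|\le\sqrt{N\lam}\,\norm{g''}_2,\qquad \norm{h''}_2\le\norm{\dec''}_2+\norm{g''}_2\le2\norm{g''}_2 .
\end{equation}
This also holds for $\lam=0$, because $g$ is one of the competing interpolants.

By the mean value theorem there are $\xi,\zeta\in[z,b]$ with $h(a)-h(z)=(a-z)h'(\xi)$ and $h(b)-h(a)=(b-a)h'(\zeta)$. As $a-z=(\rho-1)(b-a)$, it follows that
\[
h(z)=\rho\,h(a)-(\rho-1)\,h(b)+(a-z)\int_\xi^\zeta h''(t)\,dt .
\]
By the Cauchy--Schwarz inequality, the last term is at most $\ell^{3/2}\norm{h''}_2$ in absolute value. Now apply \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
For each $k$, choose a side of $\alpha_k$ that contains at least $N/2\ge2r$ of the points $\beta_1,\dots,\beta_N$. Split the $2r$ points nearest to $\alpha_k$ on that side into two blocks of $r$ consecutive points. These blocks do not depend on $\mathcal{F}$, and at most $\min\{2K,N\}$ of them are distinct. The probability that some block has no survivor is therefore at most $\min\{2K,N\}\,p^r\le\delta$.

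If every block has a survivor, each $\alpha_k$ has an anchor pair with $\ell\le2r\Delta_{\max}$ and $|b-a|\ge\Delta_{\min}$. This gives \eqref{eq:anchors}, because $\Delta_{\max}\le B\Delta_{\min}\le 2B/(N-1)\le3B/N$.
\end{proof}

To prove the theorem, note first that $g\in\sob$. Indeed, $g'=f'(\enc)\,\enc'$ is a product of absolutely continuous functions, $|g''|\le\eta\,(\enc')^2+\nu|\enc''|$ almost everywhere, and $\enc'$ is bounded. On the event of Lemma~\ref{lem:blocks}, Lemma~\ref{lem:spline} with $\lam\le N^{-4}$ and $Br\ge1$ gives, for every $k$,
\begin{equation}\label{eq:point1}
|h(\alpha_k)|\le2\,\frac{2Br+(6Br)^{3/2}}{N^{3/2}}\,\norm{g''}_2\le34\Bigl(\frac{Br}{N}\Bigr)^{3/2}\norm{g''}_2 .
\end{equation}
Averaging $(\dec(\alpha_k)-f(x_k))^2\le2h(\alpha_k)^2+2(g(\alpha_k)-f(x_k))^2$ over $k$ yields \eqref{eq:th1}, as $2\cdot34^2=2312$. The inequality in \eqref{eq:lenc} is the Lipschitz condition. \hfill$\square$

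\subsection{Proof of Theorem~\ref{th:bacc}}

\begin{proof}[Proof of Lemma~\ref{lem:berrut}]
We may assume that both norms are finite. If $z$ is a survivor, then $h(z)=0$. Otherwise \eqref{eq:berrut} gives $h(z)=P/Q$, where
\[
P:=\sum_{i=1}^M(-1)^i\varphi(t_i),\qquad Q:=\sum_{i=1}^M\frac{(-1)^i}{t_i-z},\qquad
\varphi(t):=\frac{g(t)-g(z)}{t-z}=\int_0^1g'\bigl(z+s(t-z)\bigr)\,ds .
\]
The integral shows that $|\varphi|\le\norm{g'}_\infty$ and that $\varphi$ is $\frac12\norm{g''}_\infty$-Lipschitz. Group the terms of $P$ in consecutive pairs. The intervals $[t_1,t_2],[t_3,t_4],\dots$ have total length at most $2$, and at most one term is left over. Hence $|P|\le\norm{g''}_\infty+\norm{g'}_\infty$.

Next write $a=t_m$ and $b=t_{m+1}$, so that $t_i<z$ for $i<m$. Then
\[
(-1)^mQ=\Bigl(\frac1{a-z}-\frac1{b-z}\Bigr)
+\Bigl(\frac1{t_{m+2}-z}-\frac1{t_{m+3}-z}+\cdots\Bigr)
+\Bigl(\frac1{z-t_{m-1}}-\frac1{z-t_{m-2}}+\cdots\Bigr).
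\]
Each of the last two brackets is empty or an alternating sum of decreasing positive numbers, so it is nonnegative. The first bracket equals $1/(\rho(a-z))$. Hence $|Q|\ge1/(\rho\ell)$.
\end{proof}

The \bacc{} encoder interpolates the data, so $\loss=\frac1K\sum_kh(\alpha_k)^2$. On the event of Lemma~\ref{lem:blocks} we have $\rho\ell\le12(Br)^2/N$ at every $\alpha_k$, and Lemma~\ref{lem:berrut} gives \eqref{eq:th2}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}

By \eqref{eq:r}, $r\le\log_{1/p}(qN)+\log_{1/p}\frac1{pq\delta}$. Hence $r\le2\log_{1/p}(qN)\le N/4$ for all $N$ beyond some $n_0(p,\delta)$. The theorems then give (i) with $C_l=2312\cdot8B^3$ and $C_b=144\cdot16B^3$.

Also $r\le\lceil\log_{1/p}(2K/\delta)\rceil$, which does not depend on $N$. This proves (ii). Since $\log_{1/p}(qN)\to\infty$, it also proves the last sentence of (i). \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:cheb}}

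The mesh ratio was used only to deduce \eqref{eq:anchors} once every block has a survivor. We check that step with $B=2$. The gaps between Chebyshev points are
\[
\gamma_n:=\beta_{n+1}-\beta_n=2\sin\frac{\pi}{2(N-1)}\,\sin\theta_n,\qquad \theta_n:=\frac{(n-\frac12)\pi}{N-1},\qquad n\in[N-1].
\]
Thus $\Delta_{\max}\le\pi/(N-1)$ and $\ell\le2r\Delta_{\max}\le12r/N$.

By symmetry, assume that the blocks of $z=\alpha_k$ lie in $[z,1]$, and write $a=\beta_n$. At most $N/2$ mapping points lie strictly to the left of $z$, and $a$ belongs to the first block, so $n\le N/2+r$. Since $N\ge4r$, this gives $\theta_n\le\frac\pi2+\frac{r\pi}{N-1}\le\frac{5\pi}6$. So either $\theta_n\le\frac\pi2$ or $\sin\theta_n\ge\frac12$, and in both cases $\gamma_i\le2\gamma_n$ for all $i<n$. The segment $[z,a]$ is covered by at most $r$ of these earlier gaps. Therefore $a-z\le2r\gamma_n\le2r(b-a)$, and $\rho\le2r+1\le4r$. \hfill$\square$

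\begin{thebibliography}{99}

\bibitem{yu2017}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Polynomial codes: An optimal design for high-dimensional coded matrix multiplication,'' in \emph{Advances in Neural Information Processing Systems}, vol.~30, 2017.

\bibitem{yu2019}
Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019, pp. 1215--1225.

\bibitem{bacc}
T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Berrut approximated coded computing: Straggler resistance beyond polynomial computing,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~45, no.~1, pp. 111--122, 2023; arXiv:2009.08327.

\bibitem{letcc}
P.~Moradi, B.~Tahmasebi, and M.~A. Maddah-Ali, ``Coded computing for resilient distributed computing: A learning-theoretic framework,'' in \emph{Advances in Neural Information Processing Systems}, 2024; arXiv:2406.00300.

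\bibitem{source}
P.~Moradi and M.~A. Maddah-Ali, ``General coded computing in a probabilistic straggler regime,'' arXiv:2502.00645, 2025.

\bibitem{ragozin}
D.~L. Ragozin, ``Error bounds for derivative estimates based on spline smoothing of exact or noisy data,'' \emph{J. Approx. Theory}, vol.~37, no.~4, pp. 335--355, 1983.

\bibitem{fh}
M.~S. Floater and K.~Hormann, ``Barycentric rational interpolation with no poles and high rates of approximation,'' \emph{Numer. Math.}, vol. 107, pp. 315--331, 2007.

\bibitem{gsw}
L.~Gordon, M.~F. Schilling, and M.~S. Waterman, ``An extreme value theory for long head runs,'' \emph{Probab. Theory Related Fields}, vol.~72, pp. 279--287, 1986.

\bibitem{gcc}
P.~Moradi, B.~Tahmasebi, and M.~A. Maddah-Ali, ``Learning-theoretic foundation for general coded computing: The straggler setting,'' arXiv:2608.28910, 2026.

\bibitem{gccadv}
P.~Moradi, H.~Akbarinodehi, and M.~A. Maddah-Ali, ``Learning-theoretic foundation for general coded computing: The adversarial setting,'' arXiv:2610.27440, 2026.

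\bibitem{wr}
H.~Wendland and C.~Rieger, ``Approximate interpolation with applications to selecting smoothing parameters,'' \emph{Numer. Math.}, vol. 101, pp. 729--748, 2005.

\bibitem{berrut}
J.-P. Berrut, ``Rational functions for guaranteed and experimentally well-conditioned global interpolation,'' \emph{Comput. Math. Appl.}, vol.~15, no.~1, pp. 1--16, 1988.

\bibitem{er}
P.~Erd\H{o}s and A.~R\'enyi, ``On a new law of large numbers,'' \emph{J. Analyse Math.}, vol.~23, pp. 103--111, 1970.

\end{thebibliography}

\end{document}
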